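# Global Convergence and Spurious Maxima of the EM Algorithm for OD Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent Poisson streams pass from the inputs of a system to its outputs, and in each of many independent periods only the total on each channel is recorded. We ask whether the EM algorithm recovers the OD (origin-destination) matrix of rates from such records. Let all true rates be positive and let $N$ be their sum. For any number of channels, we prove that the true matrix is the only stationary point of the expected log-likelihood in two cases: when $N\le 1/2$, and when every cut of the channels is crossed by a total rate of at least $N^\gamma$, where $\gamma<1$ is an absolute constant. In both cases a running estimate that takes one EM step per period, with suitably decreasing weights, converges almost surely to the true matrix from every positive start. Cuts of order $\sqrt{N\log N}$ are not enough, and in general the number of local maxima can be exponential in the number of channels. The false maxima arise because flows around a long cycle that differ by one whole unit can produce almost the same distribution of totals.

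Key words: OD matrix estimation, network tomography, EM algorithm, global convergence, local maxima.

AMS 2020 Subject Classification: Primary 62H12, Secondary 62L20, 90B20.

## 1 Introduction

Vanderbei and Iannone [11] study a system, such as a road intersection, with a set $I$ of input channels and a set $J$ of output channels. The numbers $Y_{ij}$ of items that go from $i$ to $j$ in one period are independent Poisson variables. Only the totals
$$X_i=\sum_j Y_{ij},\qquad Z_j=\sum_i Y_{ij}$$
are seen, and the problem is to estimate the OD matrix $\Lambda^*=(\mathbf E Y_{ij})$. The EM algorithm [7] replaces a trial matrix $\Lambda$ by
$$f(\Lambda;X,Z)=\mathbf E_\Lambda[Y\mid X,Z]. \tag{1.1}$$

The analysis in [11] concerns a single period, for which every vertex of a transportation polytope is a fixed point of $f$. Its purpose, however, is a running estimate that improves as periods accumulate. That such an estimate approaches $\Lambda^*$ is left there as a hope, supported by simulation. In this paper we give conditions under which the hope is justified and examples in which it is not.

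Throughout, the periods are independent and identically distributed. If EM is restarted in each period without regard to the past, its output is biased for almost every $\Lambda^*$ (Theorem 1). We therefore take one EM step from the current estimate:
$$\Lambda^{(t+1)}=(1-q_t)\Lambda^{(t)}+q_t\,f(\Lambda^{(t)};X^{(t)},Z^{(t)}), \tag{1.2}$$
where $0<q_t<1$, $\sum q_t=\infty$ and $\sum q_t^2<\infty$. This is the online EM algorithm of Cappé and Moulines [4]. It is governed by the expected log-likelihood and the averaged EM operator,
$$\ell(\Lambda)=\mathbf E_*\log p_\Lambda(X,Z),\qquad F(\Lambda)=\mathbf E_*f(\Lambda;X,Z).$$
Here $p_\Lambda$ is the probability function of the totals and $\mathbf E_*$ is expectation under $\Lambda^*$. Iterating $F$ is the EM algorithm with infinitely many periods. The positive fixed points of $F$ are the stationary points of $\ell$, and the question is whether $\Lambda^*$ is the only one.

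Let $N=\sum_{i,j}\lambda^*_{ij}$ be the mean traffic per period. For a nonnegative matrix $\Lambda$, let $\kappa(\Lambda)$ be its *minimum cut*: the minimum, over nonempty proper subsets $Q$ of the channels, of the total rate of the routes $(i,j)$ with exactly one end in $Q$. For positive $\Lambda^*$ we prove the following.

- If $N\le1/2$, or if $\kappa(\Lambda^*)\ge N^\gamma$ for a certain absolute constant $\gamma<1$, then $\Lambda^*$ is the only positive fixed point. Both (1.2) and the iterates of $F$ then converge to it from every positive start (Theorems 2, 3 and 5).
- Under the cut condition, $N^2$ periods suffice for every local maximum of the observed log-likelihood to have relative error at most $N^{-1/3}$, with probability at least $1-1/N$ (Theorem 5).
- There are matrices with $N$ arbitrarily large and $\kappa(\Lambda^*)\ge\frac15\sqrt{N\log N}$ for which EM fails from an open set of starts (Theorem 8). Without a cut condition, $\ell$ can have exponentially many local maxima (Theorem 10).

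Changing the length of the period multiplies $\Lambda^*$ by a constant. So, for every system with positive rates, EM converges globally when the period is short enough and again when it is long enough. For some systems it fails in between.

The closest earlier work is that of Vardi [12], who treats Poisson traffic on general networks. He proves identifiability and shows that in large samples the log-likelihood is concave near the true rates. Cao et al. [3] work with a Gaussian model instead, and Bi, Schmitzer and Stier [2] estimate a joint density from unpaired batches through a surrogate loss. For exactly Gaussian models with a linear covariance structure, Zwiernik, Uhler and Richards [17] identify a large region of concavity. General EM theory gives convergence to stationary points [4, 15], or to the truth from a nearby start [1]. For Gaussian mixtures, both global convergence [6, 16] and spurious maxima [10] are known. We know of no earlier result of either kind for the expected likelihood of the Poisson OD model.

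Section 2 relates the algorithms to the fixed points of $F$. Sections 3 and 4 treat light and heavy traffic, and Section 5 constructs spurious maxima. Section 6 gives an example with forbidden routes in which EM hardly moves from a uniform start.

### 1.1 Notations and Definitions

The sets $I$ and $J$ are disjoint, each has at least two elements, and $K=|I|+|J|$. Let $u_x$ be the unit vector of channel $x$. For a route $e=(i,j)$ and a real $I\times J$ matrix $\Delta$, put
$$a_e=u_i-u_j,\qquad A\Delta=\sum_e\Delta_ea_e,\qquad V_\Delta=\sum_e\Delta_ea_ea_e^T,\qquad |\Delta|=\sum_e|\Delta_e|.$$
We record a period as $S=(X,-Z)=AY$. Under $\Lambda$ this vector has mean $A\Lambda$ and covariance $V_\Lambda$. We write $p_\Lambda(s)=\mathbf P_\Lambda(S=s)$, $p_*=p_{\Lambda^*}$ and $b=A\Lambda^*$.

Let $H$ be the space of vectors in $\mathbb R^K$ with coordinate sum zero, and let $\mathcal L=H\cap\mathbb Z^K$. Points of $\mathcal L$ are written $s=(m,-n)$. Such a point is *feasible* if $m,n\ge0$, and then $|m|=\sum_i m_i$. A matrix is *positive* if all its entries are. For positive $\Lambda$, we have $p_\Lambda(s)>0$ exactly when $s$ is feasible.

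We write $\|\cdot\|$ for the Euclidean and operator norms. Finally,
$$D(\Lambda)=\mathrm{KL}(p_*\,\|\,p_\Lambda)=\ell(\Lambda^*)-\ell(\Lambda)\ge0$$
is the Kullback–Leibler divergence of the fitted distribution from the true one.

## 2 Repeated Observations and the EM Algorithm

For every $\Lambda\ge0$ and $s\in\mathcal L$, the form of the Poisson probabilities gives
$$\lambda_e\,p_\Lambda(s-a_e)=\mathbf E_\Lambda[Y_e;\,S=s],\qquad \frac{\partial p_\Lambda(s)}{\partial\lambda_e}=p_\Lambda(s-a_e)-p_\Lambda(s). \tag{2.1}$$
Summing the first identity along a row or a column, we get
$$\sum_j\lambda_{ij}\,p_\Lambda(s-a_{ij})=m_i\,p_\Lambda(s),\qquad \sum_i\lambda_{ij}\,p_\Lambda(s-a_{ij})=n_j\,p_\Lambda(s). \tag{2.2}$$
When $p_\Lambda(s)>0$, put $\rho_e(s)=p_\Lambda(s-a_e)/p_\Lambda(s)$. Then
$$f(\Lambda;s)_e=\lambda_e\rho_e(s),\qquad \sum_e\lambda_e\rho_e(s)\,a_e=s,\qquad \sum_e\lambda_e\rho_e(s)=|m|. \tag{2.3}$$

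On compact sets of positive matrices, the first two derivatives of $\log p_\Lambda(s)$ are $O(1+|m|^2)$. Hence $\ell$ is twice continuously differentiable on the positive matrices, and
$$F(\Lambda)_e=\lambda_e\,\mathbf E_*\rho_e(S),\qquad \frac{\partial\ell}{\partial\lambda_e}=\mathbf E_*\rho_e(S)-1. \tag{2.4}$$
By (2.3), $AF(\Lambda)=b$. In particular, every fixed point has the true row and column sums.

### 2.1 Restarting in Each Period

Conjecture 8 of [11] asserts that single-period EM, started uniformly at random in the transportation polytope, is unbiased. The usual completeness argument rules this out.

**Theorem 1** *Let $g$ be an estimator computed from one period, possibly with auxiliary randomness, whose entries lie between $0$ and $|X|$. Then $\mathbf E_\Lambda g\ne\Lambda$ for almost every $\Lambda$.*

**Proof.** After averaging over the auxiliary randomness, $g$ is a function of $S$. Summing over all nonnegative integer matrices $R$, we have
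$$e^{|\Lambda|}\,(\mathbf E_\Lambda g-\Lambda)=\sum_R\big(g(AR)-R\big)\prod_e\frac{\lambda_e^{r_e}}{r_e!}.$$
This power series converges everywhere. Two different matrices $R$ can have the same totals, so some coefficient is nonzero. The series therefore vanishes only on a null set. □

### 2.2 Continuing from the Current Estimate

A *trap* is a connected component, not containing $\Lambda^*$, of a set of the form $\{\Lambda\text{ positive}:\ell(\Lambda)>y\}$. A trap is open, and its closure does not contain $\Lambda^*$. The next theorem uses standard ascent and stochastic approximation arguments (compare [4, 15]).

**Theorem 2** *Let $\Lambda^*$ be positive.*

*(a) Suppose that $\Lambda^*$ is the only positive fixed point of $F$. Then, from every positive start, the iterates of $F$ converge to $\Lambda^*$ and the running estimate (1.2) converges to $\Lambda^*$ almost surely.*

*(b) Every trap contains a local maximum of $\ell$ and is mapped into itself by $F$. Started at a given point of a trap, the running estimate stays in the trap forever with a probability that tends to one as $\sum q_t^2\to0$.*

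**Proof.** Keeping only the periods with a single arrival, we have
$$\ell(\Lambda)\le\sum_e p_*(a_e)\,(\log\lambda_e-|\Lambda|),$$
and every term on the right is negative. So each set $\{\ell\ge y\}$ is a compact set of positive matrices. It follows that every trap contains a local maximum.

Jensen's inequality gives the EM bound
$$\ell(\Lambda')-\ell(\Lambda)\ge\sum_e\Big(F(\Lambda)_e\log\frac{\lambda_e'}{\lambda_e}-\lambda'_e+\lambda_e\Big).$$
The right side is strictly concave in $\Lambda'$, vanishes at $\Lambda$, and is largest at $F(\Lambda)$. Thus $\ell\ge\ell(\Lambda)$ on the whole segment from $\Lambda$ to $F(\Lambda)$, which shows that traps are invariant. Also $\ell(F(\Lambda))>\ell(\Lambda)$ unless $\Lambda$ is fixed. By compactness and continuity, the iterates of $F$ have limit points and all of them are positive fixed points. This proves the claims about $F$.

For (1.2), note that $\mathbf 1\{S=a_e\}\le f(\Lambda;S)_e\le|X|$. The running averages of these two bounds, with weights $q_t$, converge almost surely to $p_*(a_e)>0$ and to $N$. So almost every path stays in some compact box of positive matrices. On that box Taylor's formula and (2.4) give
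$$\ell(\Lambda^{(t+1)})-\ell(\Lambda^{(t)})=q_t\,g(\Lambda^{(t)})+q_t\,\xi_t+O\big(q_t^2(1+|X^{(t)}|^2)\big), \tag{2.5}$$
where
$$g(\Lambda)=\sum_e\frac{(F(\Lambda)_e-\lambda_e)^2}{\lambda_e},\qquad \xi_t=\nabla\ell(\Lambda^{(t)})\cdot\big(f(\Lambda^{(t)};S^{(t)})-F(\Lambda^{(t)})\big).$$
The remainders are almost surely summable. The terms $q_t\xi_t$ have conditional mean zero and almost surely summable conditional variances, so their sum converges. Since $\ell$ is bounded above, $\ell(\Lambda^{(t)})$ converges and $\sum q_t\,g(\Lambda^{(t)})<\infty$. Hence a subsequence converges to a fixed point. Under the hypothesis of (a) this point is $\Lambda^*$. Every limit point then maximizes $\ell$, so it is a fixed point and equals $\Lambda^*$.

Finally, start in a trap that is a component of $\{\ell>y\}$, and stop after the first step that ends outside it. For the stopped process, the variance of $\sum q_t\xi_t$ and the mean of $\sum q_t^2(1+|X^{(t)}|^2)$ are $O(\sum q_t^2)$. By the inequalities of Doob and Markov, with probability tending to one all steps are short and all partial sums of the last two terms of (2.5) are small. Then $\ell>y$ along the polygon joining the iterates, so this polygon never leaves the trap. □

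## 3 Fixed Points in Light Traffic

**Theorem 3** *If $\Lambda^*$ is positive and $N\le1/2$, then $\Lambda^*$ is the only positive fixed point of $F$.*

Here and in the next section, we differentiate $\ell$ at a fixed point in the direction of the truth. Let $\Lambda$ be a positive fixed point, and put $p=p_\Lambda$ and $\Delta=\Lambda^*-\Lambda$. Then $A\Delta=0$ and $\sum_e\Delta_e=0$. Define an operator $\mathcal D$ and, on feasible points, a function $\sigma$ by
$$(\mathcal Dg)(s)=\sum_e\Delta_e\,g(s-a_e),\qquad \sigma=\frac{\mathcal Dp}{p}=\sum_e\Delta_e\rho_e.$$
By (2.1), the derivative of $p_{\Lambda+t\Delta}$ with respect to $t$ is $\mathcal Dp_{\Lambda+t\Delta}$. Hence
$$p_*-p=\int_0^1\mathcal Dp_{\Lambda+t\Delta}\,dt,\qquad r:=p_*-p-\mathcal Dp=\int_0^1(1-t)\,\mathcal D^2p_{\Lambda+t\Delta}\,dt. \tag{3.1}$$
For every weight function $w\ge0$, it follows that
$$\sum_s w(s)\,|r(s)|\le\frac{|\Delta|^2}{2}\,\sup_{t,e,e'}\mathbf E_{\Lambda+t\Delta}\,w(S+a_e+a_{e'}). \tag{3.2}$$

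The function $\sigma$ can be enormous where $p$ is small. The following lemma shows that such values can only work in our favor. We write $r^+$ and $r^-$ for the positive and negative parts of $r$.

**Lemma 4** *We have $\sum_s(p_*-p)\,\sigma=0$. Moreover, at every feasible $s$,*
$$(p_*-p)\,\sigma\ge-|m|\,r^+-r^-.$$

**Proof.** At a fixed point $\mathbf E_*\rho_e=1$, so $\sum_s p_*\sigma=\sum_e\Delta_e=0$. Also $\sum_s p\,\sigma=\sum_s\mathcal Dp=0$.

The product is negative in only two cases. If $\sigma<0<p_*-p$, then $p_*-p\le r$, and $\sigma\ge-\sum_e\lambda_e\rho_e=-|m|$ because $\Delta_e\ge-\lambda_e$. If $p_*-p<0<\sigma$, then $(p-p_*)\,\sigma\le p\,\sigma=\mathcal Dp\le-r$. □

**Proof of Theorem 3.** At $s=a_e$ we have $p_*-p=e^{-N}\Delta_e$ and $\sigma=\Delta_e/\lambda_e$. By the Cauchy–Schwarz inequality, these points contribute at least $e^{-N}|\Delta|^2/N$ to the sum in Lemma 4.

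Since $\sum_s r=\sum_s|m|\,r=0$, the bound (3.2) gives
$$\sum_s\big(|m|\,r^++r^-\big)=\frac12\sum_s(|m|+1)\,|r|\le\frac{N+3}{4}\,|\Delta|^2.$$
Applying the inequality of Lemma 4 at all the other points, we obtain
$$0\ge\Big(\frac{e^{-N}}{N}-\frac{N+3}{4}\Big)|\Delta|^2.$$
The coefficient is positive when $N\le1/2$, so $\Delta=0$. □

## 4 Fixed Points in Heavy Traffic

**Theorem 5** *There is an absolute constant $\gamma<1$ such that the following hold whenever $\Lambda^*$ is positive and $\kappa(\Lambda^*)\ge N^\gamma$.*

*(a) The only positive fixed point of $F$ is $\Lambda^*$.*

*(b) Let $T\ge N^2$. With probability at least $1-1/N$, every local maximum $\Lambda$ of $\prod_{t=1}^Tp_\Lambda(S^{(t)})$ over $\mathbb R_+^{I\times J}$ at which the product is nonzero satisfies $|\Lambda-\Lambda^*|\le N^{2/3}$.*

Individual rates may be arbitrarily small, since only the cuts are constrained.

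In heavy traffic $S$ is nearly Gaussian, with a covariance that is linear in $\Lambda$. For a Gaussian distribution with the correct mean, moving the covariance toward its true value raises the expected log-likelihood. The difficulty is that we need the Gaussian approximation for the unknown fixed point $\Lambda$, about which nothing has been assumed. We will obtain it from the fixed point equation itself.

The cuts that isolate single channels show that $\kappa(\Lambda^*)\le2N/K\le N/2$. So if no $\gamma<1$ works, there is a sequence of counterexamples along which
$$N\to\infty,\qquad \kappa(\Lambda^*)\ge N^{1-o(1)},\qquad K\le N^{o(1)}. \tag{4.1}$$
It therefore suffices to prove (a) and (b) far enough along any sequence satisfying (4.1).

Fix such a sequence. We write $x\lesssim y$ for $x\le N^{o(1)}y$, and $x=\tilde O(y)$ for $\|x\|\lesssim y$. These bounds are uniform in all other variables. In each lemma, the $o(1)$ in the conclusion depends only on those in the hypotheses and in (4.1). A quantity is *negligible* if it is $O(N^{-c})$ for every $c$.

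Define the *bulk* by
$$\mathcal B=\{s\in\mathcal L:\|s-b\|_\infty\le\sqrt N\log N\}.$$
Each coordinate of $b$ has absolute value at least $\kappa(\Lambda^*)$, so all points of $\mathcal L$ within a bounded distance of $\mathcal B$ are feasible. If $A\Lambda=b$, then under $\Lambda$ each coordinate of $S$ is, up to sign, Poisson with mean at most $N$. Hence the probability that $S$ lies within a bounded distance of $\mathcal L\setminus\mathcal B$ is negligible, even when weighted by a fixed power of $1+\|S\|$.

Call $\Lambda\ge0$ *regular* if $A\Lambda=b+\tilde O(1)$ and $\kappa(\Lambda)\gtrsim N$. For such a matrix every cut contains a route of rate at least $\kappa(\Lambda)/K^2\gtrsim N$, so these routes contain a spanning tree $\mathcal T$ of the channels. For $\phi\in H$,
$$\|\phi\|^2\le K^2\sum_{e\in\mathcal T}(a_e\cdot\phi)^2. \tag{4.2}$$
The eigenvalues of $V_\Lambda$ on $H$ are therefore $\gtrsim N$, and they are at most $2|\Lambda|\le4N$. Let $G$ be the inverse of $V_\Lambda$ on $H$, extended by zero on the constant vectors.

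We need two lemmas. The first is a saddlepoint expansion in the manner of Daniels [5], proved in Appendix A.

**Lemma 6** *Let $\Lambda$ be regular and let $s\in\mathcal B$. Then $p_\Lambda(s)>0$. Moreover, there is a vector $z=\tilde O(N^{-1/2})$ such that, for every difference $v$ of two unit vectors,*
$$\frac{p_\Lambda(s-v)}{p_\Lambda(s)}=1+v\cdot z+\frac12\Big(\big(v\cdot G(s-b)\big)^2-v\cdot Gv\Big)+\tilde O(N^{-3/2}).$$

The second lemma will show that fixed points are regular. Let $j\ne l$ be output channels and put $v=u_l-u_j$. Then $v=a_{ij}-a_{il}$ for every $i$. Applying (2.2) at $s+v$, we find that whenever $p_\Lambda(s)>0$,
$$\sum_i\lambda_{ij}\,\rho_{il}(s)=(n_j+1)\,\frac{p_\Lambda(s+v)}{p_\Lambda(s)}. \tag{4.3}$$
With $c_j=\mathbf E_*Z_j$, define
$$\tau_{jl}(s)=\min\Big\{3,\frac{p_\Lambda(s+v)}{p_\Lambda(s)}\Big\},\qquad \psi_{jl}(s)=\mathbf 1_{\mathcal B}(s)\,\frac{n_j+1}{c_j}\,\tau_{jl}(s),$$
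where $\tau_{jl}(s)=3$ if $p_\Lambda(s)=0$. For input channels $i\ne i'$, define $\psi_{ii'}$ in the same way, using $v=u_i-u_{i'}$ and the factor $(m_i+1)/\mathbf E_*X_i$.

**Lemma 7** *Let $\Lambda\ge0$ satisfy $A\Lambda=b+\tilde O(1)$. If $\mathbf E_*\psi(S)\le1+\tilde O(1/N)$ for each of the functions $\psi$ just defined, then $\Lambda$ is regular.*

**Proof.** Write $p=p_\Lambda$. We first show that $p$ varies slowly at typical observations. To do so we pair each move with its reverse, as in the evaluation of the Donsker–Varadhan functional of a reversible chain [8].

Fix $j,l,v$ as above. In the next three displays, $s$ ranges over the points for which both $s$ and $s+v$ lie in $\mathcal B$. Put
$$\alpha=p_*(s)\,\frac{n_j+1}{c_j},\qquad \beta=p_*(s+v)\,\frac{n_l}{c_l},\qquad \tau=\tau_{jl}(s),\qquad \tau'=\tau_{lj}(s+v).$$
The hypothesis gives $\sum(\alpha\tau+\beta\tau')\le2+\tilde O(1/N)$. Up to negligible errors, $\sum\alpha=1+1/c_j$ and $\sum\beta=1+1/c_l$. Lemma 6, applied to $\Lambda^*$, shows that $\alpha$ and $\beta$ are both $p_*(s)(1+\tilde O(N^{-1/2}))$. Hence
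$$2\sum\sqrt{\alpha\beta}=\sum\alpha+\sum\beta-\sum\big(\sqrt\alpha-\sqrt\beta\big)^2=2+\tilde O(1/N),$$
and so
$$\sum\big(\alpha\tau+\beta\tau'-2\sqrt{\alpha\beta}\big)\lesssim1/N. \tag{4.4}$$

If $\tau$ or $\tau'$ equals $3$, the summand in (4.4) is at least $p_*(s)/2$. Otherwise $p(s)$ and $p(s+v)$ are positive and $\tau'=1/\tau$. With $\zeta=\tau\sqrt{\alpha/\beta}$, the summand is then
$$\sqrt{\alpha\beta}\,(\zeta+\zeta^{-1}-2)\ge\tfrac12\,p_*(s)\,(\log\zeta)^2.$$
By Markov's inequality, outside a set of $p_*$-measure at most $1/(K^3\log N)$ we have
$$p(s)>0\qquad\text{and}\qquad \frac{p(s+v)}{p(s)}=1+\tilde O(N^{-1/2}). \tag{4.5}$$
The same argument applies to pairs of input channels.

Lemma 6 gives $p_*(s)\le2p_*(s-a_e)$ on $\mathcal B$. So the probability that $S-a_e$ falls in a given exceptional set is at most twice the measure of that set, plus a negligible term. Apply (4.5) with $s=S-a_e$ and $v=a_e-a_{e'}$, for each of the at most $K^3$ pairs of routes $e,e'$ that share a channel. We find that, with probability $1-o(1)$, $S$ lies in $\mathcal B$ and all the numbers $p(S-a_e)$ are positive and agree up to a factor $1+\tilde O(N^{-1/2})$.

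On this event, $\sum_e\lambda_e\,p(S-a_e)=|X|\,p(S)$ and $|X|/|\Lambda|=1+\tilde O(N^{-1/2})$. It follows that $p(S)>0$ and
$$\rho_e(S)=1+\tilde O(N^{-1/2})\qquad\text{for every route }e.$$

Now let $Q$ be a set of channels that attains $\kappa(\Lambda)$, and put $W=\sum_{x\in Q}(S_x-b_x)$. By (2.3),
$$S-A\Lambda=\sum_e\lambda_e\,(\rho_e(S)-1)\,a_e.$$
When we add the coordinates in $Q$, only the routes crossing the cut remain. Thus, with probability $1-o(1)$,
$$|W|\lesssim1+\kappa(\Lambda)\,N^{-1/2}.$$
Under the true distribution, $W$ is a centered difference of two independent Poisson variables. Its variance $w$ is at least $\kappa(\Lambda^*)$, and its fourth moment is $3w^2+w\le4w^2$. By the Paley–Zygmund inequality, $W^2\ge\kappa(\Lambda^*)/2$ with probability at least $1/16$. The two events intersect, so $\kappa(\Lambda)\gtrsim N$. □

**Proof of Theorem 5(a).** Let $\Lambda$ be a positive fixed point, and use the notation of Section 3. We have $A\Lambda=b$ and $\mathbf E_*\rho_e=1$ for all $e$. So (4.3) and its analogue for inputs give $\mathbf E_*\psi\le1$. By Lemma 7, $\Lambda$ is regular. Since $\kappa$ is concave, the matrices $\Lambda+t\Delta$ are regular uniformly in $t\in[0,1]$.

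Apply Lemma 6 with $v=a_e$, multiply by $\Delta_e$ and sum. The constant and linear terms cancel, which leaves
$$\sigma(s)=h(s)+\tilde O(|\Delta|N^{-3/2})\qquad(s\in\mathcal B), \tag{4.6}$$
where
$$h(s)=\tfrac12\,(s-b)^TGV_\Delta G\,(s-b)-\tfrac12\operatorname{tr}(GV_\Delta).$$
The distributions $p_*$ and $p$ both have mean $b$, and their covariances differ by $V_\Delta$. The $(i,j)$ entry of $V_\Delta$ is $-\Delta_{ij}$. Therefore
$$\sum_s(p_*-p)\,h=\tfrac12\operatorname{tr}\big((GV_\Delta)^2\big)\ge\frac{\operatorname{tr}(V_\Delta^2)}{32N^2}\gtrsim\frac{|\Delta|^2}{N^2}. \tag{4.7}$$

We now replace $h$ by $\sigma$. The calculation behind (4.6), applied to $\Lambda+t\Delta$, shows that $|\mathcal Dp_{\Lambda+t\Delta}|\lesssim(|\Delta|/N)\,p_{\Lambda+t\Delta}$ on $\mathcal B$. By (3.1), $\sum_{\mathcal B}|p_*-p|\lesssim|\Delta|/N$. Hence
$$\sum_{s\in\mathcal B}(p_*-p)(\sigma-h)=\tilde O(|\Delta|^2N^{-5/2}).$$
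Outside $\mathcal B$ we use $|h(s)|\le|\Delta|(1+\|s-b\|^2)$. Together with (3.1), this shows that $\sum_{s\notin\mathcal B}|p_*-p|\,|h|$ is at most a negligible multiple of $|\Delta|^2$. By Lemma 4 and (3.2), the negative part of $\sum_{s\notin\mathcal B}(p_*-p)\,\sigma$ is also at most a negligible multiple of $|\Delta|^2$. Altogether,
$$0=\sum_s(p_*-p)\,\sigma\ge\big(N^{-2-o(1)}-N^{-5/2+o(1)}\big)\,|\Delta|^2,$$
so $\Delta=0$ when $N$ is large. □

**Proof of Theorem 5(b).** Let $\hat{\mathbf E}$ denote the average over the $T$ periods. We claim that the following hold with probability $1-o(1/N)$:

1. $\hat{\mathbf E}S=b+\tilde O(1)$ and $\hat{\mathbf E}(S-b)(S-b)^T=V_{\Lambda^*}+\tilde O(N^{1/2})$.
2. $\hat{\mathbf E}[1+\|S\|^2;\,S\notin\mathcal B]$ is negligible.
3. $\hat{\mathbf E}\psi=\mathbf E_*\psi+\tilde O(1/N)$ for each function $\psi$, simultaneously for all $\Lambda\ge0$.

The entries in the first claim have variance $O(N^2/T)=O(1)$, and those of $\hat{\mathbf E}S$ have variance at most $1/N$. So this claim follows from Chebyshev's inequality. The second follows from Markov's inequality.

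For the third, we have $\psi=\int_0^4\mathbf 1\{\psi>y\}\,dy$, so it is enough to control the frequencies of the sets $\{\psi>y\}$. For $s\in\mathcal B$, whether $\psi_{jl}(s)>y$ is determined by the signs of
$$3(n_j+1)-c_jy,\qquad e^{|\Lambda|}p_\Lambda(s),\qquad e^{|\Lambda|}\big((n_j+1)\,p_\Lambda(s+v)-c_jy\,p_\Lambda(s)\big).$$
These are polynomials of degree at most $2N$ in $(\Lambda,y)$, and $\mathcal B$ has at most $N^K$ points. Warren's theorem [13], in the form given in [9], says that $k$ polynomials of degree at most $d$ in $\nu\le k$ variables realize at most $(8edk/\nu)^\nu$ sign patterns in $\{-,0,+\}^k$. Thus there are at most $\exp(N^{o(1)})$ sets $\{\psi>y\}$. Since $T\ge N^2$, Hoeffding's inequality and a union bound prove the third claim.

Assume the three claims, and let $\Lambda$ be a local maximum with nonzero likelihood. By (2.1), $\hat{\mathbf E}\rho_e\le1$ for all $e$, with equality when $\lambda_e>0$. Hence $A\Lambda=\hat{\mathbf E}S$ by (2.3), and $\hat{\mathbf E}\psi\le1+\tilde O(1/N)$ by (4.3). Lemma 7 shows that $\Lambda$ is regular.

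By changing $\Lambda^*$ by $\tilde O(1)$ on a spanning tree of routes with rates $\gtrsim N$, we obtain $\tilde\Lambda\ge0$ with $A\tilde\Lambda=A\Lambda$. Put $\Delta=\tilde\Lambda-\Lambda$, and define $\sigma$ and $h$ as before. Then (4.6) holds, and
$$\hat{\mathbf E}\sigma=\sum_e\tilde\lambda_e\,(\hat{\mathbf E}\rho_e-1)\le0.$$
Outside $\mathcal B$ we use $\sigma\ge-|m|$, the bound on $|h|$, and the second claim. We obtain, up to a negligible error,
$$0\ge\hat{\mathbf E}h-\tilde O(|\Delta|N^{-3/2})=\tfrac12\operatorname{tr}\big((GV_\Delta)^2\big)-\tilde O(|\Delta|N^{-3/2}),$$
where the equality uses the first claim. The lower bound in (4.7) now gives $|\Delta|\lesssim N^{1/2}$. Hence $|\Lambda-\Lambda^*|\le N^{2/3}$ when $N$ is large. □

## 5 Spurious Local Maxima

**Theorem 8** *For every sufficiently large $k$, there is a positive $k\times k$ matrix $\Lambda^*$ with $N\ge k^2$ and $\kappa(\Lambda^*)\ge\frac15\sqrt{N\log N}$ whose expected log-likelihood has a trap.*

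Label the inputs and the outputs by the integers modulo $k$. The routes $(i,i)$ and $(i,i+1)$ form a cycle of length $2k$, which we call the *ring*. For $|c|<\lambda$, let $\Lambda_c$ have entries $\lambda+c$ at $(i,i)$, entries $\lambda-c$ at $(i,i+1)$, and zeros elsewhere. The matrix $U=\Lambda_1-\Lambda_0$ has entries $\pm1$ on the ring, and $AU=0$.

Adding $U$ to a table changes its mean from $\Lambda_0$ to $\Lambda_1$ without changing its totals. The next lemma shows that the two matrices are therefore hard to distinguish.

**Lemma 9** *If $3\le k\le\lambda$ and $\lambda$ is large, then $\mathrm{KL}(p_{\Lambda_0}\|\,p_{\Lambda_1})=O(k/\lambda^2)$, with an absolute implied constant.*

**Proof.** Let $P_c$ be the distribution of the whole table under $\Lambda_c$, and draw $Y$ from $P_0$. Let $\mathcal G$ be the event that all $2k$ ring entries of $Y$ are at least $\lambda/2$. Its complement has probability $\eta\le2ke^{-\lambda/8}$.

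Replace $Y$ by $Y+U$ on $\mathcal G$ and leave it unchanged otherwise. This does not affect $S$. By the data processing inequality and the convexity of the divergence, the quantity in the lemma is at most
$$\mathbf E\Big[\log\frac{P_0(Y)}{P_1(Y+U)};\mathcal G\Big]+\mathbf E\Big[\log\frac{P_0(Y)}{P_1(Y)};\mathcal G^c\Big]-\eta\log\eta-(1-\eta)\log(1-\eta).$$
Since $\log(P_0(Y)/P_1(Y))\le|Y|$, everything after the first term is bounded above by a quantity exponentially small in $\lambda$.

Given $\mathcal G$, the ring entries are independent copies of a Poisson variable $W$ of rate $\lambda$ conditioned to be at least $\lambda/2$. Writing out the Poisson probabilities, we see that the first term equals $(1-\eta)k$ times
$$-(\mathbf EW)\log\Big(1-\frac1{\lambda^2}\Big)-\log\frac{\lambda+1}{\lambda-1}+\mathbf E\log\Big(1+\frac1W\Big). \tag{5.1}$$
The difference $\mathbf EW-\lambda$ is exponentially small, and the identity
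$$\frac1W=\frac1\lambda-\frac{W-\lambda}{\lambda^2}+\frac{(W-\lambda)^2}{\lambda^2W}$$
gives $\mathbf E(1/W)=1/\lambda+O(\lambda^{-2})$. So the three terms of (5.1) are $1/\lambda$, $-2/\lambda$ and $1/\lambda$, each with error $O(\lambda^{-2})$. □

**Proof of Theorem 8.** Take $\lambda=k\log k/(2\pi^2)$. Obtain $\Lambda^*$ from $\Lambda_0$, and $\Lambda'$ from $\Lambda_1$, by adding $k^{-2}$ to every entry. Then $N=2k\lambda+1$ and
$$\kappa(\Lambda^*)\ge2\lambda=\Big(\frac1{\pi\sqrt2}+o(1)\Big)\sqrt{N\log N},$$
where $1/(\pi\sqrt2)>1/5$. The added rates contribute the same independent noise under both matrices. By Lemma 9 and data processing,
$$D(\Lambda')=O\Big(\frac1{k\log^2k}\Big). \tag{5.2}$$

We now find a hyperplane between $\Lambda^*$ and $\Lambda'$ on which $D$ is larger than this. Place input $i$ at the angle $\vartheta_i=2\pi i/k$ and output $j$ at the angle $\vartheta_j=2\pi(j-\frac12)/k$. This is the twisted state familiar from rings of coupled oscillators [14]. For any $\Lambda$, put
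$$\chi(\Lambda)=\mathbf E_\Lambda e^{\mathrm i\,\vartheta\cdot S}=\exp\sum_e\lambda_e\big(e^{\mathrm i\,a_e\cdot\vartheta}-1\big),\qquad \omega(\Lambda)=\sum_e\lambda_e\sin(a_e\cdot\vartheta).$$
The linear function $\omega$ is an argument of the complex number $\chi$.

On the ring, $a_e\cdot\vartheta=\pm\pi/k$ modulo $2\pi$, with the sign of $U_e$. Also, the sum of $e^{\mathrm i\,a_e\cdot\vartheta}$ over all $k^2$ routes is zero. Consequently
$$\omega(\Lambda^*)=0,\qquad \omega(\Lambda')=2k\sin(\pi/k)>\pi,$$
and
$$\chi(\Lambda^*)=\exp\big(-2k\lambda(1-\cos(\pi/k))-1\big)\ge e^{-\pi^2\lambda/k-1}=\frac1{e\sqrt k}.$$

If $\omega(\Lambda)=\pi$, then $\chi(\Lambda)$ is real and negative, so $\sum_s|p_\Lambda-p_*|\ge1/(e\sqrt k)$. Pinsker's inequality gives $D(\Lambda)\ge1/(2e^2k)$. Thus the set $\{D<1/(2e^2k)\}$ misses the hyperplane $\omega=\pi$. By (5.2) it contains $\Lambda'$ when $k$ is large. The component containing $\Lambda'$ lies in $\{\omega>\pi\}$ and is a trap. □

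Independent rings can be trapped independently, even when routes between them are allowed.

**Theorem 10** *There are constants $k$ and $c>0$ such that, for every $M\ge1$, some positive $kM\times kM$ matrix $\Lambda^*$ has $2^M-1$ disjoint traps. At least half of these traps consist of matrices with $|\Lambda-\Lambda^*|\ge cN$.*

**Proof.** Fix one example from the preceding proof. Denote its true matrix by $\Lambda^\circ$ and its divergence by $D^\circ$, and put $y=1/(2e^2k)$. Let $\mathcal U_0\subset\{\omega<\pi\}$ and $\mathcal U_1\subset\{\omega>\pi\}$ be the components of $\{D^\circ<y\}$ that contain $\Lambda^\circ$ and $\Lambda'$. Their closures are compact, with all entries at least some $\mu>0$. The function $D^\circ$ equals $y$ on their boundaries and has minima $d_0,d_1<y$ inside them.

Let $\Lambda^\varepsilon$ have $M$ diagonal blocks equal to $\Lambda^\circ$ and all other entries equal to $\varepsilon$. Let $D^\varepsilon$ be the divergence when $\Lambda^\varepsilon$ is the truth. Write a trial matrix as $\Lambda=B+\Theta$, where $B$ consists of its diagonal blocks $B_1,\dots,B_M$. For a word $w\in\{0,1\}^M$ and $\eta>0$, let
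$$\mathcal K_w=\{B+\Theta:\ B_t\in\overline{\mathcal U}_{w_t}\text{ for all }t,\ \ \Theta\ge0,\ \ |\Theta|\le\eta\}.$$
We claim that, if $\eta$ is small, then on every $\mathcal K_w$,
$$D^0(B+\Theta)\ge\sum_tD^\circ(B_t)+\tfrac12|\Theta|. \tag{5.3}$$

An observation $s$ drawn under $\Lambda^0$ has as many arrivals as departures in each block. Conditioning on the items routed between blocks, we have
$$p_{B+\Theta}(s)=e^{-|\Theta|}\sum_{\nu\ge0}\frac1{\nu!}\sum_{e_1,\dots,e_\nu}\Theta_{e_1}\cdots\Theta_{e_\nu}\;p_B(s-a_{e_1}-\dots-a_{e_\nu}).$$
A term vanishes unless $e_1,\dots,e_\nu$ have as many origins as destinations in each block. This excludes $\nu=1$. It also lets us match these origins and destinations into $\nu$ routes lying within blocks. Repeated use of (2.1) then bounds the last factor by $(|m|/\mu)^\nu p_B(s)$. Therefore
$$\log\frac{p_{B+\Theta}(s)}{p_B(s)}\le-|\Theta|+\sum_{\nu\ge2}\frac{(|\Theta|\,|m|/\mu)^\nu}{\nu!}.$$
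The mean of the right side is $-|\Theta|+O(|\Theta|^2)$. Since $D^0(B)=\sum_tD^\circ(B_t)$, this proves (5.3).

Put $d_w=\sum_td_{w_t}$. Let $\partial_w$ be the compact subset of $\mathcal K_w$ on which $|\Theta|=\eta$ or some $B_t$ lies on the boundary of $\mathcal U_{w_t}$. By (5.3), there is a $\delta>0$ such that $D^0\ge d_w+2\delta$ on $\partial_w$ for every $w$. The divergence $D^\varepsilon(\Lambda)$ is jointly lower semicontinuous in $(\varepsilon,\Lambda)$. Hence $D^\varepsilon\ge d_w+\delta$ on $\partial_w$ for all small $\varepsilon>0$.

Now take the matrix whose blocks attain the minima $d_{w_t}$ and whose other entries equal $\varepsilon$. For small $\varepsilon$ it lies in $\mathcal K_w$, and by data processing its divergence $D^\varepsilon$ is at most $d_w$. Its component in the set of positive matrices with $D^\varepsilon<d_w+\delta$ cannot meet $\partial_w$, so it lies in $\mathcal K_w\setminus\partial_w$. These components are disjoint, and for $w\ne0$ they are traps for $\Lambda^*=\Lambda^\varepsilon$.

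Finally, a block with $w_t=1$ satisfies $|B_t-\Lambda^\circ|\ge\omega(B_t)>\pi$. At least half of the words have $M/2$ or more ones, and $N\le M|\Lambda^\circ|+1$ when $\varepsilon$ is small. □

## 6 An Example

When some routes are known to be forbidden, it is natural to start EM with equal rates on the permitted routes and zeros elsewhere. The zeros persist under $F$. On the ring, this start can fail as badly as one could fear.

**Theorem 11** *Fix $0<\beta<1$. Let $\lambda$ be a large integer, and put $k=\lambda^3$, $c=\lfloor\beta\lambda\rfloor$ and $\Lambda^*=\Lambda_c$. Start from the matrix with ones on the ring and zeros elsewhere. Then every later iterate of $F$ is a matrix $\Lambda_y$ with $y=O(1/\lambda)$, where the implied constant depends only on $\beta$.*

For instance, with $\beta=0.98$ each input divides its traffic about 99 to 1. With unlimited data, EM reports an almost even division at every iteration.

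**Proof.** Multiplying $\Lambda$ by a constant does not change (1.1), so we may start from $\Lambda_0$. Every matrix supported on the ring with the true margins is of the form $\Lambda_y$. Thus $F(\Lambda_y)=\Lambda_{y'}$ for some $y'$. By induction, it suffices to show that $y'=O(1/\lambda)$ whenever $|y|\le(1-\beta)/8$.

Draw $Y$ under $\Lambda^*$ and put $R=Y-cU$. Its entries $R_i^+$ at $(i,i)$ and $R_i^-$ at $(i,i+1)$ are independent, with mean $\lambda$ and variance $\lambda\pm c$. The ring tables with the observed totals are the nonnegative matrices $R+tU$, $t\in\mathbb Z$. Their conditional probabilities $w_t$ under $\Lambda_y$ satisfy
$$\frac{w_{t+1}}{w_t}=\Big(\frac{\lambda+y}{\lambda-y}\Big)^k\prod_i\frac{R_i^--t}{R_i^++t+1}, \tag{6.1}$$
and $y'=\mathbf E_*\sum_tt\,w_t$.

Let $\mathcal G$ be the event that every $R_i^\pm$ is within $\lambda/2$ of $\lambda$. Its complement has exponentially small probability. Every possible $t$ satisfies $|t|\le|R_1^+|+|R_1^-|$, so the complement contributes an exponentially small amount to $y'$.

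Given $\mathcal G$, the entries are still independent. For $a\in\{0,1\}$, Taylor's formula shows that $\log(R_i^\pm+a)$ has variance $O(1/\lambda)$ and mean
$$\log\lambda+\frac a\lambda-\frac{\lambda\pm c}{2\lambda^2}+O(\lambda^{-3/2}).$$
By (6.1), $\log(w_{\pm1}/w_0)$ has variance $O(\lambda^2)$ and mean
$$\lambda^2\Big(-1\pm\frac c\lambda\pm2y+o(1)\Big)\le-\Big(\frac34(1-\beta)-o(1)\Big)\lambda^2.$$
By Chebyshev's inequality, both logarithms are below $-(1-\beta)\lambda^2/2$ except with probability $O(\lambda^{-2})$. When they are, $\sum_t|t|\,w_t$ is exponentially small, because the ratio (6.1) decreases in $t$. On the rest of $\mathcal G$ we have $|t|\le3\lambda/2$. Hence $y'=O(1/\lambda)$. □

## 7 Concluding Remarks

For positive rates, repeated observation removes all the false fixed points of the single-period problem if the traffic is light, or if it is heavy across every cut. In between, the integrality of the counts can create new ones. These do not reflect a lack of identifiability, since $\lambda^*_{ij}=\operatorname{Cov}(X_i,Z_j)$. They are obstacles to local search, and the Gaussian approximation does not reveal them.

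Several questions remain. We have not computed a value of $\gamma$ in Theorem 5. Theorem 8 shows that it must exceed $1/2$, and we do not know whether every larger exponent works once $N$ is large. We also do not know whether the start with ones in all entries can lead into a trap. Finally, our convergence statements assume that (1.1) is evaluated exactly, and they give no bound on the number of iterations.

## A Proof of Lemma 6

Put $\theta=G(s-b)=\tilde O(N^{-1/2})$, and tilt the rates to $\lambda'_e=\lambda_ee^{a_e\cdot\theta}$. Then
$$\frac{p_\Lambda(s-v)}{p_\Lambda(s)}=e^{v\cdot\theta}\,\frac{p_{\Lambda'}(s-v)}{p_{\Lambda'}(s)} \tag{A.1}$$
whenever either denominator is positive. Expanding the exponentials gives
$$A\Lambda'=A\Lambda+V_\Lambda\theta+\tilde O(1)=s+\tilde O(1),\qquad V_{\Lambda'}=V_\Lambda+\tilde O(N^{1/2}). \tag{A.2}$$

The vectors $a_e$, $e\in\mathcal T$, form a basis of the lattice $\mathcal L$. Let $\Omega=\{\phi\in H:|a_e\cdot\phi|\le\pi\text{ for all }e\in\mathcal T\}$. Fourier inversion gives
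$$p_{\Lambda'}(s-v)=\frac1{\operatorname{vol}\Omega}\int_\Omega e^{\mathrm i\,v\cdot\phi}\,\Psi(\phi)\,d\phi,\qquad \Psi(\phi)=\exp\Big(\sum_e\lambda'_e(e^{\mathrm i\,a_e\cdot\phi}-1)-\mathrm i\,s\cdot\phi\Big),$$
and the same formula holds for $v=0$. We compare $\Psi$ with $\Gamma(\phi)=\exp(-\frac12\phi\cdot V_\Lambda\phi)$.

For $|x|\le\pi$ we have $1-\cos x\ge2x^2/\pi^2$. Keeping only the routes of $\mathcal T$ and using (4.2), we find a number $\mu\gtrsim N$ such that
$$(1+\|\phi\|^2)\,|\Psi(\phi)|\le e^{-\mu\|\phi\|^2}\ \text{ on }\Omega,\qquad (1+\|\phi\|^2)\,\Gamma(\phi)\le e^{-\mu\|\phi\|^2}\ \text{ on }H.$$
Let $\varepsilon=\sqrt{K/\mu}\,\log N=\tilde O(N^{-1/2})$. Since $\|V_\Lambda\|\le4N$, we have $\int_H\Gamma\ge(\pi/2N)^{(K-1)/2}$. Therefore
$$\frac{\int_{\|\phi\|>\varepsilon}e^{-\mu\|\phi\|^2}\,d\phi}{\int_H\Gamma(\phi)\,d\phi}\le e^{-\mu\varepsilon^2/2}\Big(\frac{4N}\mu\Big)^{(K-1)/2}\le\exp\Big(-\frac K2\big(\log^2N-\log4N\big)\Big),$$
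which is negligible.

The ball $\|\phi\|\le\varepsilon$ in $H$ lies inside $\Omega$. On this ball, (A.2) and Taylor's formula give
$$\Psi(\phi)=\exp\Big(\mathrm i\,(A\Lambda'-s)\cdot\phi-\tfrac12\phi\cdot V_{\Lambda'}\phi+O(N\varepsilon^3)\Big)=\Gamma(\phi)\big(1+\tilde O(N^{-1/2})\big).$$
It follows that $\int_\Omega\Psi=(1+\tilde O(N^{-1/2}))\int_H\Gamma$. In particular $p_{\Lambda'}(s)>0$, and so $p_\Lambda(s)>0$.

Let $\langle\cdot\rangle$ denote integration over the ball against the complex measure $\Psi\,d\phi/\int_\Omega\Psi$. This measure has total variation at most $2$, and its mass differs from $1$ by a negligible amount. The normalized function $\Gamma$ is a centered Gaussian density with covariance $G$. Hence
$$\langle\phi\rangle=\tilde O(1/N),\qquad \langle\phi\phi^T\rangle=G+\tilde O(N^{-3/2}).$$
Expanding $e^{\mathrm i\,v\cdot\phi}$ to second order and taking real parts, we obtain
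$$\frac{p_{\Lambda'}(s-v)}{p_{\Lambda'}(s)}=1-v\cdot\operatorname{Im}\langle\phi\rangle-\tfrac12\,v\cdot Gv+\tilde O(N^{-3/2}).$$
Substituting this in (A.1) and expanding $e^{v\cdot\theta}$ proves the lemma, with $z=\theta-\operatorname{Im}\langle\phi\rangle$. □
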